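# The limits of plug-in algorithms for learning nonparametric causal graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Ding and Aragam (2020) learn the ordering of a nonparametric directed acyclic graph (DAG) with equal residual variances by plugging in an arbitrary regression estimator. With $d$ nodes, $r$ layers and variance gap $\Delta$, their algorithm fits order $rd$ regressions, and their guarantee requires $L^2$ error $\delta\lesssim\Delta/\sqrt{rd}$. We determine how far both requirements can be improved. The ordering can be learned if $\delta^2<\Delta$, and cannot if $\delta^2>\Delta$. Below this threshold, for depths up to order $d/\log(d/\delta)$, the optimal number of calls to the estimator is $\Theta(r+rd\delta^2/\Delta)$. The lower bound allows arbitrary bounded responses, multi-task fits, and any finite number of observations. For fixed $\Delta$, it is attained up to a factor $\log d$ by scalar regressions of random linear combinations of the nodes. In particular, at the accuracy assumed in the original analysis, $O(\log d)$ regressions per layer can replace $d$.

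## 1 Introduction

Many algorithms for causal structure learning treat regression as a black box. This lets the user choose whichever method suits the data, and it yields guarantees that depend on the method only through its error. It also makes regression the main expense. Two questions follow: How accurate must the black box be, and how often must it be run?

The NPVAR algorithm of Gao, Ding and Aragam (2020) gives explicit upper bounds for both. It finds a DAG one layer at a time, by regressing each remaining node on the layers found so far. Their Theorem 4.1 bounds its failure probability by order $rd\delta^2/\Delta^2$. They also compare its roughly $rd$ regressions with the $d$ regressions needed to fit the model when the ordering is known. In this paper we give matching upper and lower bounds for all algorithms that use an estimator in this way.

**Contributions.**

- We locate the accuracy threshold exactly, at $\delta^2=\Delta$. It does not depend on $d$ or $r$ (Proposition 3.1, Theorem 4.1(a)).
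- We show that the ordering can cost far fewer regressions than there are nodes. For linear smoothers, $O(r\Delta^{-2}\log d)$ scalar regressions achieve a guarantee of the same form as that of NPVAR (Theorem 3.3, Corollary 3.4).
- We prove that every algorithm needs $\Omega(rd\delta^2/\Delta)$ calls, even if it chooses arbitrary bounded responses and fits many tasks in each call (Theorem 4.1(b)).
- We prove that the layers must be found sequentially. At polynomial accuracy, saving even one round of calls has a cost exponential in $d/r$ (Theorem 4.1(c)).

**Related work.** Ordering by residual variances goes back to Ghoshal and Honorio (2017) and Chen, Drton and Wang (2019) for linear models. In nonparametric models, the algorithms of Peters et al. (2014) and Rajendran et al. (2021) use $O(d^2)$ regressions or score evaluations. Lower bounds are available for sample size (Gao, Tai and Aragam, 2022; Gao, Wang and Aragam, 2025) and for conditional independence tests (Franquesa Monés, Zhang and Uhler, 2026). We know of no earlier bound for this problem that lets the algorithm choose its responses, or that relates the number of regressions to their accuracy. Our formulation is in the spirit of the structure-agnostic bounds of Balakrishnan, Kennedy and Wasserman (2023).

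We borrow several ideas. The one-sided behaviour of hold-out scores, which underlies Proposition 3.1, was exploited for Gaussian DAGs by Shin et al. (2026). Our sketch is a preconditioned form of randomized diagonal estimation (Hutchinson, 1990; Bekas, Kokiopoulou and Saad, 2007), and is related to the random projections of Spielman and Srivastava (2011). The lower bound uses secret sharing (Shamir, 1979), a hidden partition as in Karp, Upfal and Wigderson (1988), and Parseval's identity as in statistical query bounds (Blum et al., 1994).

**Notation.** Nodes are indexed by $[d]$. We write $\|Y\|^2=\mathbb EY^2$ for random variables, $\|c\|_2$ for the Euclidean norm, and $v(i,S)=\mathbb E\operatorname{var}(X_i\mid X_S)$. The letter $C$ denotes a sufficiently large universal constant.

## 2 Background

**Layers and equal variances.** Given a DAG $\mathsf G$, let $A_0=\emptyset$. Let $L_{a+1}$ consist of the nodes outside $A_a$ whose parents all lie in $A_a$, and let $A_{a+1}=A_a\cup L_{a+1}$. The depth is the number of nonempty layers. Throughout, $3\le r\le d$, $0<\Delta<1/4$ and $\delta>0$.

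**Condition 1 (Model).** The law of $X\in[0,1]^d$ is Markov with respect to a DAG $\mathsf G$ of depth at most $r$. For some $\sigma^2$,
$$v(i,\operatorname{pa}(i))=\sigma^2\ \text{ for all } i,\qquad v(i,A_a)\ge\sigma^2+\Delta\ \text{ for all } a\ge0,\ i\notin A_{a+1}.$$

These are the assumptions of Gao, Ding and Aragam. Their gap condition is printed for $i\notin A_a$, but it must exclude $L_{a+1}$, where the Markov property gives $v(i,A_a)=\sigma^2$.

**Plug-in algorithms.** A *task* is a pair $(h,S)$ with $S\subset[d]$. The response $h$ is either a measurable map $[0,1]^d\to[0,1]$ or a linear form $c^\top x$ with $\|c\|_2\le1$. A *call* is a finite list of tasks $(h_u,S_u)$ with nonnegative weights $\mu_u$ summing to one.

**Condition 2 (Estimator).** The estimator answers each call with functions $\hat f_u$ satisfying
$$\sum_u\mu_u\big\|\hat f_u(X_{S_u})-\mathbb E[h_u(X)\mid X_{S_u}]\big\|^2\le\delta^2 .$$
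Its answers may depend on the model and on the calls received so far. It has no other access to the algorithm's observations.

A call is *simple* if it consists of one task with a linear response. Every regression in NPVAR is a simple call. General calls also cover multi-output regression, and a single network trained with randomly masked inputs.

An algorithm knows $d,r,\Delta,\delta$. It receives $n$ independent observations, where $n$ is any finite number chosen in advance. It may randomize, inspect the returned functions in full, and use unlimited computation. A *round* is a batch of calls submitted together.

An algorithm is *successful* if it outputs a topological sort with probability at least $2/3$ whenever Conditions 1 and 2 hold. Let $Q^*$ be the smallest worst-case number of calls made by a successful algorithm. Define $Q^*_{\rm simple}\ge Q^*$ likewise, allowing only simple calls.

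## 3 Algorithmic improvements

This section gives the upper bounds, with proofs in Appendix A. The first layer can be read from sample variances, and the last consists of whatever remains. Regressions are therefore needed only for $L_2,\dots,L_{r-1}$.

### 3.1 Hold-out scores

NPVAR estimates $v(i,A)$ through $\mathbb EX_i^2-\mathbb E\hat f^2$, whose bias can be of order $\delta$. The risk $\mathbb E(X_i-\hat f)^2$ instead lies between $v(i,A)$ and $v(i,A)+\delta^2$.

**Proposition 3.1.** *Let $g\ge1$ be an integer with $\gamma:=\Delta-g\delta^2>0$. Given $C\gamma^{-2}\log(d/\varepsilon)$ observations, the layers can be found with probability at least $1-\varepsilon$, using $r-2$ rounds of at most $\lceil d/g\rceil$ calls each. For $g=1$, the calls are simple.*

For $g>1$, each call is a multi-output fit, so the number of fitted functions is unchanged. We next reduce that number itself.

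### 3.2 A sketching algorithm

Fix a predictor set $A$ and a block $T$ of remaining nodes. Put
$$\Sigma=\mathbb E[XX^\top],\qquad f=\mathbb E[X_T\mid X_A],\qquad M=\mathbb E[ff^\top].$$
Then $v(i,A)=\Sigma_{ii}-M_{ii}$, so we need the diagonal of $M$. Regressing $c^\top X_T$ on $X_A$ gives $c^\top f$, and $\mathbb E[X_i\,c^\top f]=(Mc)_i$. Thus one regression, followed by sample averages, gives a whole matrix–vector product.

**Example 1.** The usual estimate of $M_{ii}$ is $c_i(Mc)_i$ with $c\sim N(0,I)$. If all nodes in $T$ have the same regression function, then $M=\rho\mathbf 1\mathbf 1^\top$ and this estimate has variance $\rho^2(|T|+1)$. For constant $\rho$, averaging such estimates saves nothing over NPVAR.

The remedy is that $M\preceq\Sigma_{TT}$, and $\Sigma$ can be estimated without any regression.

**Lemma 3.2.** *Suppose $0\preceq M\preceq B$ with $B$ invertible, and let $c\sim N(0,B^{-1})$. Then*
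$$\mathbb E[(Bc)_i(Mc)_i]=M_{ii},\qquad \operatorname{var}((Bc)_i)=B_{ii},\qquad \operatorname{var}((Mc)_i)\le M_{ii}.$$

*Proof.* The three quantities are the $(i,i)$ entries of $M$, $B$ and $MB^{-1}M$. Since $M^{1/2}B^{-1}M^{1/2}\preceq I$, we have $MB^{-1}M\preceq M$. ∎

**Algorithm 1 (Sketched layer search).** *Input:* two samples of size $n$, a block size $g$, and a number of probes $p$.

1. From the first sample, compute the second moment matrix $\hat\Sigma$ and the variances $\hat v_{i0}$. Set $\hat\sigma^2=\min_i\hat v_{i0}$ and $\hat L_1=\{i:\hat v_{i0}<\hat\sigma^2+\Delta/2\}$.
2. For $a=1,\dots,r-2$, let $\hat A_a=\hat L_1\cup\dots\cup\hat L_a$.
   - (a) Split the remaining nodes into at most $\lceil d/g\rceil$ blocks of size at most $g$.
   - (b) For each block $T$, set $B=\hat\Sigma_{TT}+I$ and draw independent $c_1,\dots,c_p\sim N(0,B^{-1})$. Regress $c_u^\top X_T$ on $\hat A_a$ to obtain $\hat f_u$, normalizing $c_u$ for the call and rescaling the answer.
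   - (c) With $\hat{\mathbb E}$ the average over the second sample, set
   $$\hat v_{ia}=\hat\Sigma_{ii}-\frac1p\sum_{u=1}^p(Bc_u)_i\,\hat{\mathbb E}[X_i\hat f_u],\qquad i\in T.$$
   - (d) Let $\hat L_{a+1}=\{i\notin\hat A_a:\hat v_{ia}<\hat\sigma^2+\Delta/2\}$.
3. Put the remaining nodes in $\hat L_r$.

**Theorem 3.3.** *Assume Conditions 1 and 2. Let*
$$p=\lceil C\Delta^{-2}\log(d/\varepsilon)\rceil,\qquad n\ge \frac{Crd^2}{\varepsilon\Delta^2},\qquad 1\le g\le\frac{\Delta^2}{3200\,\delta^2}.$$
*Then Algorithm 1 finds the layers with probability at least $1-\varepsilon$. It uses $r-2$ rounds of at most $p\lceil d/g\rceil$ simple calls each.*

### 3.3 Comparison to NPVAR

The analysis of NPVAR assumes $\delta\sqrt d<\Delta/2$. At that accuracy, a constant number of blocks suffices in Theorem 3.3 once $d$ is large.

Condition 2 asks for accuracy on combinations of nodes. For estimators that are linear in the response, the original assumption on single nodes is enough. Examples include kernel smoothers, nearest neighbours and kernel ridge regression, each with fixed tuning parameters.

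**Corollary 3.4.** *Assume Condition 1. Let the estimator be linear in the response and trained on a separate sample. Suppose that its regression of $X_i$ on $A_a$ has expected squared $L^2$ error at most $\delta^2$, for all $a$ and $i\notin A_a$. With $g=d$ and $p,n$ as above, Algorithm 1 fits $O(r\Delta^{-2}\log(d/\varepsilon))$ regressions and finds the layers with probability at least*
$$1-\varepsilon-1600\,\frac{rd\delta^2}{\Delta^2}.$$

For fixed $\Delta,\varepsilon$ and $r=o(d/\log d)$, finding the ordering therefore adds a vanishing fraction to the $d$ regressions needed to fit the model. The price is a polynomial number of auxiliary observations.

## 4 Regression complexity

Our main result limits what any plug-in algorithm can achieve.

**Theorem 4.1.**

*(a) If $\delta^2>\Delta$, no algorithm is successful.*

*(b) If $r\le d/6$, then*
$$Q^*\ge\frac{(r-2)\,d\,\delta^2}{216\,\Delta}.$$

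*(c) If $r\le d/2$, a successful algorithm with at most $r-3$ rounds and at most $Q$ calls must have*
$$1+\frac{3Q\Delta}{\delta^2}\ge\frac23\cdot2^{\lfloor d/(2r)\rfloor}.$$

The proof is in Appendix B. Combining it with Section 3 gives the following.

**Corollary 4.2.** *Suppose $\delta^2<\Delta$ and $3\le r\le d/(4\log_2(d/\delta))$. Then*
$$\max\Big\{1,\frac{d\delta^2}{216\Delta}\Big\}\le\frac{Q^*}{r-2}\le\Big\lceil\frac{2d\delta^2}{\Delta}\Big\rceil,\qquad Q^*_{\rm simple}\le C\Delta^{-3}(\log d)\,Q^* .$$
*If $d\delta^2<\Delta$, then $Q^*=r-2$ exactly.*

For this range of depths there are three regimes.

| Accuracy | Optimal number of calls |
|---|---|
| $\delta^2<\Delta/d$ | exactly $r-2$ |
| $\Delta/d\le\delta^2<\Delta$ | $\Theta(rd\delta^2/\Delta)$ |
| $\delta^2>\Delta$ | no finite number suffices |

Since $Q^*$ is nondecreasing in $r$, the middle row holds for all $3\le r\le d$ when $d\ge18$.

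**The hard models.** The signal of each node is a random function of all earlier layers. A finite sample does not reveal this dependence. The difficulty is that a regression on a large set of nodes might reveal the parents through the function it returns.

To prevent this, the nodes carry shares of all the signals. Any large set can then predict every signal by a formula that does not involve the graph. A small set gains information only if it contains an initial run of layers, and then only about the next layer. Parseval's identity limits how many candidates for that layer one response can test above the error level $\delta$.

## 5 Discussion

The number of regressions needed to order an equal-variance DAG is governed by its depth and by the accuracy of the estimator. The $d$ regressions per layer of NPVAR are optimal in order when $\delta^2$ is comparable to $\Delta$. At the accuracy its analysis assumes, logarithmically many suffice for fixed $\Delta$. Its sequential structure cannot be removed at polynomial cost and accuracy when $r=o(d/\log d)$.

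These lower bounds concern black-box use of an estimator, and do not bound running time. The hard models are finitely supported and irregular, so algorithms that exploit smoothness or Gaussian noise may do better. For simple calls, a factor $\Delta^{-3}\log d$ remains between our bounds. We also leave open the boundary case $\delta^2=\Delta$, and we have not evaluated Algorithm 1 empirically.

## Appendix A. Proofs for Section 3

In each proof we analyze the run in which $\hat A_a$ is replaced by the true set $A_a$. If this run identifies every layer, then by induction it coincides with the actual run. In this run, the returned functions are independent of the observations used to evaluate them.

### A.1 Proof of Proposition 3.1

At stage $a\ge1$, split the remaining nodes into blocks of size at most $g$. For each block, make one call with equal weights on the tasks $(x_i,A_a)$, and clip the answers to $[0,1]$. Each answer $\hat f_i$ has squared error at most $g\delta^2$. Its risk $\mathbb E(X_i-\hat f_i)^2$ is therefore at most $\sigma^2+\Delta-\gamma$ if $i\in L_{a+1}$, and at least $\sigma^2+\Delta$ otherwise. At stage $0$, use variances in place of risks.

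By Hoeffding's inequality, with probability at least $1-\varepsilon$ all of these at most $rd$ quantities are estimated with error less than $\gamma/4$. The smallest sample variance $\hat\sigma^2$ is then within $\gamma/4$ of $\sigma^2$. The threshold $\hat\sigma^2+\Delta-\gamma/2$ identifies every layer. ∎

### A.2 Proof of Theorem 3.3

We use the following case of Bernstein's inequality (Vershynin, 2018, Sections 2.7–2.8). If $(Y_u,Y'_u)$ are i.i.d. centred Gaussian pairs with variances at most one, then for $0<t\le1$,
$$\mathbb P\Big(\Big|\frac1p\sum_{u=1}^pY_uY_u'-\mathbb EY_1Y_1'\Big|>t\Big)\le2e^{-pt^2/C}.\tag{1}$$

It suffices to prove $|\hat v_{ia}-v(i,A_a)|\le\Delta/5$ for every score that is computed. For $a=0$, this follows from Hoeffding's inequality.

Since $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le d^2/n$, we may assume $\|\hat\Sigma-\Sigma\|_F\le\Delta/20$. In every block we then have
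$$B\succeq\Sigma_{TT}\succeq M,\qquad B\succeq I,\qquad B_{ii}\le2.$$
By Lemma 3.2, inequality (1) and a union bound, we may also assume that for all stages, blocks and nodes,
$$\Big|\frac1p\sum_u(Bc_u)_i(Mc_u)_i-M_{ii}\Big|\le\frac\Delta{20},\qquad\frac1p\sum_u(Bc_u)_i^2\le4,\qquad\frac1p\sum_uc_u^\top Bc_u\le2|T|.\tag{2}$$
The events excluded so far have total probability at most $\varepsilon/2$.

Let $e_u=\hat f_u-c_u^\top f$. Condition 2 gives $\|e_u\|^2\le\delta^2\|c_u\|_2^2\le\delta^2c_u^\top Bc_u$. By (2) and the choice of $g$,
$$\frac1p\sum_u\|e_u\|^2\le\frac{\Delta^2}{1600}.\tag{3}$$
Now $\mathbb E[X_i\hat f_u]=(Mc_u)_i+\mathbb E[X_ie_u]$. By Cauchy–Schwarz, (2) and (3),
$$\Big|\frac1p\sum_u(Bc_u)_i\,\mathbb E[X_ie_u]\Big|\le2\cdot\frac\Delta{40}=\frac\Delta{20}.$$

It remains to control the average over the second sample of $H_i=X_i\,p^{-1}\sum_u(Bc_u)_i\hat f_u$. Since $\|c_u^\top f\|^2\le c_u^\top Bc_u$, the same inequalities give
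$$\|H_i\|\le2\big(\sqrt{2d}+\Delta/40\big)\le4\sqrt d.$$
By Chebyshev's inequality, all of these averages have error at most $\Delta/20$, except with probability $6400rd^2/(n\Delta^2)\le\varepsilon/2$.

The errors due to $\hat\Sigma_{ii}$, the probes, the estimator and the second sample sum to at most $\Delta/5$. ∎

### A.3 Proof of Corollary 3.4

Condition 2 and the bound on $g$ were used only to obtain (3). By linearity, $e_u=\sum_{i\in T}c_{ui}\,\eta_i$, where $\eta_i$ is the error of the regression of $X_i$. The vector $c_u$ is independent of these errors. Given the first sample, it is centred with covariance $B^{-1}\preceq I$. Hence $\mathbb E\|e_u\|^2\le d\delta^2$. By Markov's inequality, (3) fails at a given stage with probability at most $1600d\delta^2/\Delta^2$. Sum over the stages. ∎

## Appendix B. Proof of Theorem 4.1

We construct a random model (B.1), approximate its regression functions (B.2), and build an estimator that reveals the layers slowly (B.3). The theorem is proved in B.4.

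Fix an algorithm with $n$ observations and at most $Q$ calls. We may assume that it respects its limits on calls and rounds whatever answers it receives. The construction has a parameter $N$, and $o(1)$ refers to $N\to\infty$ with everything else fixed.

### B.1 A random model

Choose an integer $w\ge1$ with $m:=1+(r-2)w<d$. Choose $\theta\in(4\Delta,1]$, and then $\lambda\in[1/3,1/2)$ with $\theta\lambda^2>\Delta$.

Let $L_1=\{1\}$. Let $L_2,\dots,L_{r-1}$ be uniformly random disjoint $w$-subsets of the other nodes, and let $L_r$ be the rest. Thus $|A_{r-1}|=m$. Every node of $L_{a+1}$ has parent set $A_a$, so every topological sort lists the layers in order. For each $i\ne1$, independently draw a uniformly random *table*
$$\phi_i:[N]^{\operatorname{pa}(i)}\to\{-1,1\}.$$

Let $\mathbb F$ be the field with $2^d$ elements. Fix distinct nonzero $\alpha_1,\dots,\alpha_d\in\mathbb F$ and an injection $\iota:\{-1,1\}^{d-1}\to\mathbb F$. Given the layers and tables, one observation is generated as follows.

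1. Independently draw $Z\sim\operatorname{Ber}(\theta)$ and, for each $j$, uniform $W_j\in[N]$ and $\zeta_j\in\{0,1,2,3\}$.
2. Set $\xi_1=0$, and $\xi_i=\phi_i(W_{\operatorname{pa}(i)})$ for $i\ne1$.
3. Draw a uniform polynomial $\psi$ over $\mathbb F$ of degree at most $m$, subject to $\psi(0)=\iota(\xi_2,\dots,\xi_d)$. Set $U_j=\psi(\alpha_j)$.
4. Form the *record* $R_j=(W_j,Z,Z\xi_j,ZU_j)$, and set
$$X_j=\tfrac12+\lambda Z\xi_j+(\tfrac12-\lambda)\cos\big(\vartheta(R_j)+\tfrac\pi2\zeta_j\big).$$
Here $\vartheta$ is a fixed injection from the possible records into $(0,\pi/4)$.

Then $X_j\in[0,1]$, and $X_j$ determines $(R_j,\zeta_j)$. Indeed, the three values of $Z\xi_j$ give disjoint ranges, and the numbers $\pm\cos\vartheta,\pm\sin\vartheta$ are all distinct. Polynomial interpolation gives the secret sharing property:

> **(S)** Any $m$ of the $U_j$ are i.i.d. uniform and independent of $(W,\xi,Z,\zeta)$. Any $m+1$ of them determine $\xi$.

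The model is Markov with respect to the graph. By (S), each node of $A_{r-1}$ can draw its $U_j$ afresh, with node 1 also drawing $Z$. When $Z=1$, each node of $L_r$ can compute $\xi$ and then $\psi$ from its parents.

Given all the records, the cosine has mean zero and second moment $1/2$. Since $Z\xi_j$ is a function of the parents,
$$\operatorname{var}(X_j\mid X_{\operatorname{pa}(j)})\equiv\sigma^2:=\tfrac12(\tfrac12-\lambda)^2 .$$
The gap is verified after Lemma B.1.

### B.2 Approximating the regression functions

For $1\le k\le r$, let $\mathbb P_k$ be the law obtained by changing step 2 so that the signs $\xi_i$ with $i\notin A_k$ are drawn independently and uniformly. This law depends only on $L_1,\dots,L_k$ and their tables. The true law is $\mathbb P=\mathbb P_r$.

Fix $k$ and a task $(h,S)$, and note that $|h|\le\sqrt d$. Put
$$J=\{i\notin A_k:\operatorname{pa}(i)\subset S\},\qquad F=\mathbb E_k[h\mid X_S],\qquad F^+=\mathbb E_k[h\mid X_S,\xi_J].$$
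Call $D=\mathbb E_k(F^+-F)^2$ the *defect* of the task. Under $\mathbb P$, the tables of $J$ express $\xi_J$, and hence $F^+$, as a function of $X_S$.

**Lemma B.1.** *Fix the layers, the tables of $A_k$, and the task. Let the other tables be independent and uniform, apart from at most $n$ prescribed entries each. Then, with norms taken under $\mathbb P$,*
$$\|\mathbb E[h\mid X_S]-F^+\|^2\le\varrho,\qquad\|\mathbb E[h\mid X_S]-F\|^2\le D+\varrho,$$
*where $\varrho\ge0$ has expectation $o(1)$ over the tables. This holds uniformly in everything that was fixed.*

*Proof.* On the space of $(W,\xi,\psi,Z,\zeta)$, the density of $\mathbb P$ relative to $\mathbb P_k$ is
$$\Lambda=\prod_{i\notin A_k}\big(1+\xi_i\phi_i(W_{\operatorname{pa}(i)})\big)\le2^d.$$
Write $\Lambda=\Lambda'\Lambda''$, where $\Lambda'$ contains the factors with $i\in J$. Then $\Lambda'$ is measurable with respect to $\mathcal G=\sigma(X_S,\xi_J)$.

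Let $\mathbb E_\phi$ denote expectation over the random tables. We claim that, uniformly over variables $Y$ with $|Y|\le4d$ that do not depend on these tables,
$$\mathbb E_\phi\mathbb E_k\big|\mathbb E_k[Y(\Lambda''-1)\mid\mathcal G]\big|=o(1).\tag{4}$$
The prescribed entries affect $\Lambda''$ only on an event of $\mathbb P_k$-probability at most $nd/N$, so we may ignore them.

The second moment of the conditional expectation in (4) equals
$$\mathbb E_k\big[Y\tilde Y\,\mathbb E_\phi[(\Lambda''-1)(\tilde\Lambda''-1)]\big],$$
where tildes denote a conditionally independent copy given $\mathcal G$. Every node appearing in $\Lambda''$ has a parent outside $S$. If $W_j\ne\tilde W_j$ for all $j\notin S$, the two copies read different entries of each such table, and the inner expectation vanishes.

Now $\mathcal G$ is generated by $W_S$ and a variable $V$ taking at most $C_d$ values, where $C_d$ depends only on $d$. Conditionally on $W_S$, for $j\notin S$,
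$$\mathbb P_k(W_j=\tilde W_j)=\sum_{y,x}\mathbb P_k(W_j=x,V=y)\,\mathbb P_k(W_j=x\mid V=y)\le\frac{C_d}N.$$
This proves (4).

Let $\Gamma=\mathbb E[h-F^+\mid\mathcal G]$, taking a version bounded by $2\sqrt d$. Under $\mathbb P$, it equals $\mathbb E[h\mid X_S]-F^+$. Since $\mathbb E_k[h-F^+\mid\mathcal G]=0$,
$$\|\Gamma\|^2=\mathbb E[\Gamma(h-F^+)]=\mathbb E_k\Big[\Lambda'\,\Gamma\;\mathbb E_k[(h-F^+)(\Lambda''-1)\mid\mathcal G]\Big].$$
This has expectation $o(1)$ by (4). Also,
$$\|F^+-F\|^2-D=\mathbb E_k[(F^+-F)^2(\Lambda-1)],$$
whose absolute value has expectation $o(1)$ by the case $S=\emptyset$ of (4). The triangle inequality and boundedness complete the proof. ∎

To verify the gap, take $i\notin A_{a+1}$ and apply the lemma with $k=1$ to the task $(x_i,A_a)$. By (S), $F=F^+=1/2$. Hence
$$v(i,A_a)=\|X_i-\tfrac12\|^2-\|\mathbb E[X_i\mid X_{A_a}]-\tfrac12\|^2\ge\sigma^2+\theta\lambda^2-\varrho.$$
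So Condition 1 holds with probability $1-o(1)$ over the tables.

Call a task *small* if $|S|\le m$. Its *level* is the largest $b\ge0$ with $A_b\subset S$, which is at most $r-1$.

**Lemma B.2.** *The defect is zero unless the task is small and has level $b\ge k$. In that case,*
$$D=\sum_{\emptyset\ne T\subset L_{b+1}\setminus S}\omega_T .$$
*Here the weights $\omega_T\ge0$, indexed by nonempty $T\subset S^c$, depend only on $\mathbb P_k$ and the task, and $\sum_T\omega_T\le\theta/4$.*

*Proof.* Any nonempty $X_S$ determines $Z$. On $\{Z=0\}$, $X$ is independent of the signs outside $A_k$ under $\mathbb P_k$. If $|S|>m$, then on $\{Z=1\}$ all signs are determined by $X_S$. Thus $D=0$ for tasks that are not small. For a small task of level $b$ we have $J=A_{b+1}\setminus A_k$, which is empty if $b<k$.

In the remaining case, $A_k\subset S$. By (S), the signs $\xi_{S^c}$ are uniform and independent of $X_S$. Expand
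$$\mathbb E_k[h\mid X_S,\xi_{S^c}]=\sum_{T\subset S^c}h_T(X_S)\prod_{i\in T}\xi_i,\qquad\omega_T=\mathbb E_kh_T^2 .$$
Conditioning on $\xi_{J\cap S}$ adds nothing, since these signs are visible when $Z=1$ and irrelevant when $Z=0$. As $J\setminus S=L_{b+1}\setminus S$, Parseval's identity gives the formula for $D$.

The sum of the weights over nonempty $T$ is the expected conditional variance of the expansion given $X_S$. This variance vanishes when $Z=0$. When $Z=1$, it is at most $1/4$ if $h$ takes values in $[0,1]$, and it equals $\lambda^2\sum_{i\notin S}c_i^2\le1/4$ if $h=c^\top x$. ∎

### B.3 An estimator that withholds information

**The observations.** With probability $1-o(1)$, the $n$ observed values of $W_1$ are distinct. Condition on this event, which is independent of the layers and tables. The observations then read distinct entries of every table. Their signs are therefore independent and uniform, whatever the layers are.

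We may thus generate everything in a different order. First draw the observations and their latent variables from $\mathbb P_1$, subject to this event. Next, for each $i\ne1$ and each possible parent set $A\ni1$, independently draw a uniform candidate table $\phi_{i,A}$ that agrees with them. Finally draw the layers, and set $\phi_i=\phi_{i,\operatorname{pa}(i)}$.

Let $\Xi$ collect the observations and their latent variables, the candidate tables, and all random numbers used by the algorithm and estimator. Then $\Xi$ is independent of the layers.

**The answers.** The estimator keeps a *state* $k$, initially $1$. On receiving a call, it computes $F$, $F^+$ and the defects under $\mathbb P_k$. Let $D_b$ be the weighted sum of the defects of the small tasks of level $b$.

The estimator chooses a *cut* $k'\ge k$, using only the numbers $D_b$, the round number and its own randomness. It answers small tasks of level less than $k'$ with $F^+$, and all other tasks with $F$. These functions are set to zero wherever they are undefined. The new state is $k'$. Calls in the same round may also be processed together, from one state and with one cut.

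Given the call, $k$ and $k'$, the answers depend only on $L_1,\dots,L_{k'}$ and their tables. Call $\sum_{b\ge k'}D_b$ the *leftover*. Call the interaction of the algorithm with this estimator the *ideal run*.

**Lemma B.3.** *Fix $\delta_0<\delta$, and let $\beta$ be the probability that some leftover in the ideal run exceeds $\delta_0^2$. If the algorithm is successful, the ideal run outputs a topological sort with probability at least $2/3-\beta-o(1)$.*

*Proof.* Condition on the layers, the observations with their latent variables, and the random numbers. By induction, the event that a given call is made in state $k$ depends only on the tables of $A_k$. On that event, so do the call and its cut. The other tables therefore still have the law required by Lemma B.1.

Averaging that lemma over the tasks bounds the weighted squared error by the leftover plus a term of expectation $o(1)$. So all of the at most $Q$ answers satisfy Condition 2, except with probability $\beta+o(1)$.

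Replace any inadmissible answer by the exact regression functions. The resulting estimator always satisfies Condition 2. Condition 1 holds with probability $1-o(1)$, so the claim follows from the definition of success. ∎

### B.4 Proof of the theorem

**Part (a).** Take $w=1$, $4\Delta<\theta<\min\{1,4\delta^2\}$ and $\delta_0^2=\theta/4$. Always choose the cut $k'=1$. By Lemma B.2, $\beta=0$. The ideal run is a function of $\Xi$, so it identifies $L_2$ with probability at most $1/(d-1)\le1/2$. This contradicts Lemma B.3.

For the other two parts, take $\theta=\min\{1,5\Delta\}$ and $\delta_0^2=\delta^2/2$.

**Part (b).** Take $w=1$. Then $m=r-1\le d/6$ and $d-m\ge15$.

*Choosing the cut.* For each call, draw a fresh uniform $\tau\in(0,1)$ and form the grid $\{(\tau+j)\delta_0^2:j=0,1,\dots\}$. *Mark* level $b$ if the interval
$$\Big(\sum_{b'<b}D_{b'},\ \sum_{b'\le b}D_{b'}\Big]$$
contains a grid point. Let $k'$ be one more than the highest marked level, or $k$ if no level is marked. Levels below $k$ have $D_b=0$, so $k'\ge k$. The leftover is the length of an interval containing no grid point. Hence $\beta=0$.

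Let $\mathcal W_a$ be the total weight of the small tasks of level $a$, summed over the ideal run. Then $\sum_a\mathcal W_a\le Q$. It suffices to show that, for large $N$,
$$\mathbb E\mathcal W_a\ge\kappa/3\quad\text{for }1\le a\le r-2,\qquad\text{where }\kappa=\frac{d\delta^2}{72\Delta}.\tag{5}$$

*A truncated run.* Fix $a$. Define the *truncated run* using the same $\Xi$, but ignoring marks at levels $a$ and above. Its state never exceeds $a$. For $b<a$, the number $D_b$ does not involve the layers after $L_a$. So the truncated run is a function of $(\Xi,L_1,\dots,L_a)$, and given these, the later layers are uniformly random.

Call a task *active* if it is small and $A_a\subset S$. Let $x_t$ be the weight of the active tasks in call $t$ of the truncated run. Say that this call is *exposed* if some level $b\ge a$ is marked. The ideal and truncated runs make the same calls up to and including the first exposed one.

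Consider an active task. It has level $r-1$ only if $S=A_{r-1}$, which has probability at most
$$\binom{d-a}{m-a}^{-1}\le\frac1{d-m}.$$
Otherwise its defect is $\omega_{\{i\}}$, where $i$ is the first node of $A_{r-1}$ missing from $S$. By symmetry, each node of $S^c$ plays this role with probability at most $1/(d-m)$. By Lemma B.2, the expected defect is at most $\theta/(2(d-m))$.

A fixed interval of length $y$ meets the fresh grid with probability at most $y/\delta_0^2$. Given $L_1,\dots,L_a$ and the truncated run up to the submission of call $t$, that call is therefore exposed with probability at most
$$\frac{\theta x_t}{2(d-m)\delta_0^2}\le\frac{6\Delta}{d\delta^2}\,x_t=\frac{x_t}{12\kappa}.\tag{6}$$

*Counting weight.* Let $\mathcal E$ be the event that all of the following hold:

- the ideal run outputs a topological sort;
- the truncated run does not;
- no call $t$ with $x_1+\dots+x_t<\kappa$ is exposed.

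The truncated run identifies $L_{a+1}$ with probability at most $1/(d-m)$. By Lemma B.3 and (6),
$$\mathbb P(\mathcal E)\ge\tfrac23-\tfrac1{15}-\tfrac1{12}-o(1).$$
On $\mathcal E$, the partial sums of the $x_t$ must reach $\kappa$, since otherwise the two runs would coincide. Moreover, the runs share every call up to and including the one at which this happens.

Choose $s_t\in[0,1]$ so as to count only the first $\kappa$ units of active weight. That is,
$$s_tx_t=\min\{x_t,(\kappa-x_1-\dots-x_{t-1})_+\},$$
with $s_t=0$ if $x_t=0$. Let $y_t$ be the weight of the small tasks of level greater than $a$ in call $t$ of the truncated run. Then
$$\mathcal W_a\ge\kappa\mathbf 1_{\mathcal E}-\sum_ts_ty_t.$$
An active task contains $L_{a+1}$ with conditional probability at most $(m-a)/(d-a)\le1/6$. Hence $\mathbb E\sum_ts_ty_t\le\kappa/6$, and $\mathbb E\mathcal W_a\ge(7/20-o(1))\kappa$. This proves (5).

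**Part (c).** Take $w=\lfloor d/(2r)\rfloor$, so that $m\le d/2$. Process all calls of round $a$ in state $a$, with cut $a+1$. These calls are then functions of $(\Xi,L_1,\dots,L_a)$.

A small task in round $a$ has level at least $a+1$ with conditional probability at most
$$\Big(\frac{m-|A_a|}{d-|A_a|}\Big)^w\le2^{-w}.$$
By Lemma B.2, each leftover has conditional expectation at most $2^{-w}\theta/4$. Markov's inequality and a union bound give $\beta\le3Q\Delta\,2^{-w}/\delta^2$.

After at most $r-3$ rounds, the output is a function of $(\Xi,L_1,\dots,L_{r-2})$. It identifies $L_{r-1}$ with probability at most $\binom{d-|A_{r-2}|}{w}^{-1}\le2^{-w}$. Lemma B.3 gives $2/3-\beta-o(1)\le2^{-w}$, and the claim follows as $N\to\infty$. ∎

### B.5 Proof of Corollary 4.2

The assumption on $r$ implies $r\le d/6$ and $2^{\lfloor d/(2r)\rfloor}\ge d^2/(2\delta^2)$. An algorithm with $Q\le r-3$ calls uses at most $r-3$ rounds, and
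$$1+\frac{3Q\Delta}{\delta^2}\le\frac r{\delta^2}<\frac{d^2}{3\delta^2}.$$
By Theorem 4.1(c), it is not successful. Together with Theorem 4.1(b), this gives the lower bound.

For the upper bound, apply Proposition 3.1 with the largest integer $g<\Delta/\delta^2$. This satisfies $g\ge\Delta/(2\delta^2)$, and $g\ge d$ when $d\delta^2<\Delta$.

For simple calls, use Theorem 3.3 with the largest admissible $g$. If there is none, use Proposition 3.1 with $g=1$. In either case
$$Q^*_{\rm simple}\le C(r-2)\Delta^{-2}(\log d)\big(1+d\delta^2/\Delta^2\big),$$
and comparison with the lower bound finishes the proof. ∎
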